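\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{fullpage, parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bomega}{\bm{\omega}}
\newcommand{\balpha}{\bm{\alpha}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of posterior contraction for ridgeBART}
\author{Claude}
\date{Autonomous unpublished manuscript}

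\begin{document}
\maketitle

\begin{abstract}
RidgeBART is a Bayesian tree ensemble whose leaves output sums of ridge functions.
Yee, Ghosh and Deshpande state a posterior contraction rate for it over piecewise anisotropic H\"older classes of any order, assuming that the number of ridge functions per leaf grows with the sample size.
We show that this statement is false as printed, even when the regression function is zero.
We then give a short, self-contained proof of the same rate, over the same classes in fixed dimension, when each leaf holds a fixed number of sufficiently smooth ridge functions.
The proof matches Taylor polynomials within each leaf and bounds the likelihood ratio directly.
It needs no universal approximation theorem, no tests, and no assumption on the weights of an approximating network.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation: How many ridge functions does a leaf need?}

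Consider a surface on the unit square that has four horizontal and two vertical derivatives on the left half, and the reverse on the right half.
A decision tree can locate the boundary and cut each half into suitably elongated cells.
But if the tree outputs constants, as in Bayesian Additive Regression Trees \citep[BART;][]{Chipman2010}, it cannot exploit more than one derivative.
The ridgeBART model of \citet{Yee2024} replaces each constant with a sum of $D$ ridge functions.
Their Theorem 1 asserts that the posterior then benefits from smoothness of every order.

That theorem lets $D$ grow with the sample size $n$, although the recommended model has $50$ trees and $D = 1$.
Its proof uses both regimes: the approximation step (their Lemma C2) sends $D$ to infinity, while the entropy bound (their Lemma C5) treats $D$ as a constant.
The proof also holds the random inner weights fixed.

Our example suggests that $D$ need not grow.
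On a small cell, the surface is nearly a polynomial of degree at most four.
Such polynomials form a space of dimension $15$, so $15$ ridge functions per cell should be enough for every $n$.

\subsection{Our Contribution}

We turn this observation into an elementary proof of the rate stated by \citet{Yee2024}, with the same logarithmic factor, the same loss, unknown variance, and random inner weights (Theorem~\ref{thm:main}).
We construct an approximating ensemble with controlled weights, where they assume bounds on the weights.
The proof imports no result from their paper or from the literature on posterior contraction.

We do not prove their theorem under its printed hypotheses, because it is false under them.
Theorem~\ref{thm:counter} gives an example that meets all of those hypotheses and in which the posterior misses the claimed rate by a power of $n$.
Theorem~\ref{thm:main} is therefore a corrected statement.
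It takes $D$ and the dimension to be fixed, and it specifies how smooth the activation must be.
It allows the H\"older coefficient and the number of regions to grow for the cosine activation, but keeps them bounded for the others.

Section~\ref{sec:review} recalls the model and earlier theory.
Section~\ref{sec:theory} states our results and compares the two sets of hypotheses, and Section~\ref{sec:discussion} lists what remains open.
All proofs are in Appendix~\ref{sec:proofs}.

\section{A review of ridgeBART and its theory}
\label{sec:review}

We observe $y_i = f_0(\bx_i) + e_i$ at fixed points $\bx_1, \ldots, \bx_n \in [0,1]^p$, with independent errors $e_i \sim \calN(0, \sigma_0^2)$.

\subsection{The ridgeBART prior}
\label{sec:prior}

Under the prior $\Pi$, the function $f$ is a sum of $T$ regression trees.
On its leaf $\ell$, a tree outputs
\[
\sum_{d=1}^{D} \beta_{\ell,d}\, \varphi(\bomega_{\ell,d}^{\top}\bx + b_{\ell,d}).
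\]
We call the $\beta$'s \emph{outer weights}, the $\bomega$'s \emph{slopes}, and the $b$'s \emph{offsets}.

\textbf{Trees.}
The trees are independent.
Coordinate $j$ has a finite set $\calZ_j$ of cutpoints.
A node with an available cutpoint is split with probability $\gamma^{\mathrm{depth}}$.
Its rule $\{x_j \le z\}$ uses a uniformly chosen available coordinate and then a uniformly chosen available cutpoint.
A tree built from these cutpoints is \emph{admissible}.

\textbf{Weights and variance.}
Given the trees, the outer weights are $\calN(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie between two positive constants.
Independently, each leaf draws a precision $\rho_\ell$ from a fixed gamma distribution with shape $\nu/2$, and then draws independent slopes $\bomega_{\ell,d} \sim \calN(0, \rho_\ell^{-1} I_p)$.
The offsets are independent.
They are uniform on $(0,2\pi)$ if $\varphi = \cos$ and standard normal otherwise.
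The variance $\sigma^2$ has an independent inverse gamma prior.

\subsection{Earlier contraction results}

\citet{RockovaPas2020} and \citet{RockovaSaha2019} obtained nearly optimal rates for constant leaves and H\"older exponents up to one.
\citet{JeongRockova2023} treated piecewise anisotropic classes in the same range, and \citet{HeoJeong2026} studied rotated trees.
The argument of \citet{Yee2024} is the only one we know for ridgeBART.
It combines Jackson kernels, approximation theorems for neural networks and a partition of unity with lemmas of \citet{JeongRockova2023} and the testing theory of \citet{GhosalVaart2007}.
Tests suited to an unknown variance are constructed by \citet{Jeong2025}.

Shorter arguments exist when the likelihood is raised to a power below one, since a prior mass bound then suffices \citep{Bhattacharya2019}.
\citet{LineroYang2018} take this route for soft trees, as do \citet{Nguyen2026} for neural networks.
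Our results concern the ordinary posterior.

\section{Theoretical Results}
\label{sec:theory}

\textbf{Setting and notation.}
We write $\langle \cdot, \cdot \rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $|\cdot|$ for the Euclidean norm.
The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $O(\cdot)$, do not depend on $n$ and may change between lines.
Bounds are meant for large $n$.

\begin{definition}[Piecewise anisotropic H\"older class]
\label{def:holder}
Let closed boxes $\Psi_1, \ldots, \Psi_R$ with disjoint, nonempty interiors cover $[0,1]^p$.
Let $\calA = \{\balpha_1, \ldots, \balpha_R\}$ be positive vectors with a common harmonic mean $\bar\alpha$, so that $\sum_j 1/\alpha_{rj} = p/\bar\alpha$.
A continuous function belongs to $\calH^{\calA,p}_{\lambda}$ if the following holds on every segment in $\Psi_r$ parallel to axis $j$.
Its derivatives of orders $0, \ldots, \lfloor \alpha_{rj} \rfloor$ are bounded by $\lambda$, and the last of them changes by at most $\lambda h^{\alpha_{rj} - \lfloor \alpha_{rj} \rfloor}$ over distance $h$.
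\end{definition}

By Taylor's theorem, every $f_0 \in \calH^{\calA,p}_{\lambda}$ has the following property on $\Psi_r$:
\begin{equation}
\label{eq:slice}
\begin{gathered}
\text{on each segment of length $h$ parallel to axis $j$,}\\
\text{it is within $\lambda h^{\alpha_{rj}}$ of a polynomial of degree less than $\alpha_{rj}$.}
\end{gathered}
\end{equation}
The rate of \citet{Yee2024} and the corresponding number of leaves are
\[
\epsilon_n = (\lambda p)^{\frac{p}{2\bar\alpha+p}} \left(\frac{R \log n}{n}\right)^{\frac{\bar\alpha}{2\bar\alpha+p}},
\qquad
k_n = \frac{n\epsilon_n^2}{\log n} = R \left(\frac{\lambda p}{\epsilon_n}\right)^{p/\bar\alpha}.
\]

\textbf{Assumptions.}
The function $f_0$, its partition, $R$, $\lambda$ and the cutpoints may depend on $n$, subject to the following.
\begin{itemize}
\item[(B1)] The quantities $p, T, D, \sigma_0, \varphi$ and $\gamma \in (0,1)$ are fixed.
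The exponents $\alpha_{rj}$ come from a fixed finite set with extremes $\alpha_{\min}$ and $\alpha_{\max}$.
Also $\lambda \ge 1$, $\|f_0\|_\infty \lesssim \sqrt{\log n}$ and $\epsilon_n \to 0$.

\item[(B2)] Each $\calZ_j$ has at most $n^C$ points.
Some admissible tree of depth $O(\log n)$ has leaves $\Omega_1, \ldots, \Omega_R$ such that the endpoints of each side of $\Omega_r$ are within $c_n$ of those of $\Psi_r$.
Here $c_n \ge n^{-C}$, and $f_0$ changes by $O(\epsilon_n)$ over $\ell_\infty$-distance $c_n$.

\item[(B3)] An admissible tree of depth $L$, with $2^L \lesssim (\lambda/\epsilon_n)^{p/\bar\alpha}$, divides each $\Omega_r$ into boxes whose $j$-th sides are at most $C(\epsilon_n/\lambda)^{1/\alpha_{rj}}$ times that of $\Omega_r$.

\item[(B4)] Put $m = \lfloor \alpha_{\max} \rfloor$.
The activation $\varphi$ is Lipschitz on $\R$.
On some open interval $\calI$, it is $C^{m+1}$ and $\varphi^{(m)} \not\equiv 0$.
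Moreover $TD \ge D_0 := \binom{p+m}{m}$.

\item[(B5)] Either $\varphi = \cos$, or $\lambda$ is bounded and the sides of the $\Psi_r$ are bounded away from zero.
\end{itemize}

Assumption (B1) implies $n^c \le k_n \le n$ and $\lambda \le n^C$.
Assumptions (B2) and (B3) are versions of the dense and regular split-net conditions of \citet{JeongRockova2023}, which appear as (A4)--(A7) in \citet{Yee2024}.
The subdivision in (B3) is what repeated halving produces.
When $R = 1$, for example, both assumptions hold for a dyadic grid of mesh about $(\epsilon_n/\lambda)^{1/\alpha_{\min}}$.
For bounded $R$ one may take $c_n \asymp (\epsilon_n/\lambda)^{1/\min(1,\alpha_{\min})}$.
This agrees with their (A4) when $\alpha_{\min} \le 1$.
It is stricter otherwise, but their proof needs the same bound on the change in $f_0$.

Assumption (B4) replaces their conditions on the activation and on the weights of an approximant.
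The cosine, hyperbolic tangent and sigmoid qualify for every $m$, and the ReLU qualifies when $\alpha_{\max} < 2$.
We need (B5) only because a normal prior gives little mass to large offsets.

The approximation theory is contained in one lemma.

\begin{lemma}
\label{lem:approx}
Let $f_0 \in \calH^{\calA,p}_{\lambda}$ and assume (B1)--(B5).
There is an ensemble $f^\star$ with $\|f^\star - f_0\|_\infty \lesssim \epsilon_n$ whose trees are admissible, have between $2$ and $Ck_n$ leaves, and have depth $O(\log n)$.
Its outer weights and offsets are $O(\sqrt{\log n})$, and its slopes are $O(n^C)$.
\end{lemma}

For fixed $\lambda$, the ensemble $f^\star$ uses $O(R\epsilon_n^{-p/\bar\alpha})$ ridge functions in all.
This is the total budget in assumption (A3) of \citet{Yee2024}, spread over many leaves.

\begin{theorem}
\label{thm:main}
Let $f_0 \in \calH^{\calA,p}_{\lambda}$, assume (B1)--(B5), and let $\Pi$ be the prior of Section~\ref{sec:prior}.
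For some constant $M$,
\[
\E_0\, \Pi\left\{ (f,\sigma^2) : \|f - f_0\|_n + |\sigma^2 - \sigma_0^2| > M\epsilon_n \mid \by \right\} \longrightarrow 0.
\]
\end{theorem}

The choice of $T$ and $D$ requires only an upper bound on the exponents.
For instance, the default $T = 50$, $D = 1$ covers all exponents below $9$ when $p = 2$.

\textbf{The printed statement.}
\citet{Yee2024} assert the conclusion of Theorem~\ref{thm:main} for the same prior under these hypotheses:
\begin{itemize}
\item $\|f_0\|_\infty \lesssim \sqrt{\log n}$, $p = o(\log n)$, $\lambda \lesssim n^C$ and $1/n < \gamma < 1/2$ (their A1, A2, P1).
\item $D \asymp \epsilon_n^{-p/\bar\alpha}$. This is their (A3), in which $D^\star \approx RD$ and $D$ is the number of ridge functions per leaf.
\item There are polynomially many cutpoints. They approximate the true partition at logarithmic depth and support a regular k-d tree of depth $L$ with $2^{-L} \le (\epsilon_n/D)^{p/\alpha_{\min}}$ (A4--A7).
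\item The ridge approximant of $f_0$ in each region has bounded slopes and $\sum_d |\beta_d| \lesssim D$ (A8).
\item $\varphi$ is Lipschitz, is $C^k$ for some $k \ge 1$, and is not a polynomial (P4).
\end{itemize}

\begin{theorem}
\label{thm:counter}
Take $p = R = T = \lambda = \sigma_0 = 1$, $\bar\alpha = 3$, $f_0 = 0$, $\gamma = 1/4$, $\Sigma = I$ and $D = \lceil \epsilon_n^{-1/3} \rceil$.
Let $x_i = i/n$, and use $x_1, \ldots, x_{n-1}$ as cutpoints.
There is a bounded, Lipschitz, non-polynomial $\varphi \in C^\infty(\R)$ such that, as $n \to \infty$ along a sequence of powers of two,
\[
\E_0\, \Pi\left\{ \|f - f_0\|_n \le n^{0.01}\epsilon_n \mid \by \right\} \longrightarrow 0.
\]
\end{theorem}

This example meets every hypothesis in the list.
Zero weights represent $f_0$ exactly, so (A8) holds whatever accuracy is required of the approximant.
The cutpoints allow exact halving to depth $\log_2 n$, whereas (A5) asks only for $2^L$ of order $D^{4/3} = o(n)$.
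The growth of $D$ causes the failure: with any fixed $D \ge 4$ and nothing else changed, Theorem~\ref{thm:main} gives the rate $\epsilon_n$.

\section{Discussion}
\label{sec:discussion}

With $D$ fixed, ridgeBART can be analyzed much like a piecewise polynomial model.
Each leaf costs $O(\log n)$ in log prior mass and typically takes $O(\log n)$ symbols to describe, and the rate follows from this balance.
When $D$ grows, the descriptions lengthen but the tree prior charges no more for a leaf.
In Theorem~\ref{thm:counter}, the posterior can then afford many leaves filled with faint oscillations that resemble noise.

The counterexample shows that the printed hypotheses must change.
It does not show that each of our restrictions is necessary.
In particular, its activation is artificial, and we have not decided whether growing $D$ is harmless for the cosine or the hyperbolic tangent.
Nor do we treat $p \to \infty$, $\gamma \to 0$, or exponents outside a fixed finite set.
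For growing $\lambda$ or $R$ with normal offsets, we cover only the case in Remark~\ref{rem:offsets}.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Ridge approximation within a leaf}

We first approximate by a polynomial with controlled coefficients.
Definition~\ref{def:holder} says nothing about mixed derivatives, so we obtain this control by comparing polynomials on nested boxes, in the manner of \citet{Campanato1964}.
For a multi-index $\bk$, write $|\bk|_1 = \sum_j k_j$.

\begin{lemma}
\label{lem:poly}
Let $U$ be a box with sides at least $1$.
Let $g : U \to [-1,1]$ satisfy \eqref{eq:slice} with coefficient $1$ and exponents $\alpha_j \le \alpha_{\max}$.
Let $J \ge 0$ be an integer, let $Q \subset U$ be a box with sides at most $2^{-J/\alpha_j}$, and let $\bu_0 \in Q$.
Put $s = \sqrt{J+1}$.
There is a polynomial $P$ of degree at most $m$, with coefficients $O(1)$, such that
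\[
|g(\bu) - P(s(\bu - \bu_0))| \lesssim 2^{-J} \qquad (\bu \in Q).
\]
The constants depend only on $p$ and the exponents.
\end{lemma}

\begin{proof}
Choose boxes $U \supset Q_0 \supset \cdots \supset Q_J \supset Q$, where $Q_i$ has sides $2^{-i/\alpha_j}$.
On $Q_i$, let $\mathsf{I}_j$ be Lagrange interpolation in the $j$-th variable at $\lceil \alpha_j \rceil$ nodes in fixed relative positions.
This operator has norm $O(1)$ in the supremum norm and preserves polynomials of degree less than $\alpha_j$.
So \eqref{eq:slice} gives $|g - \mathsf{I}_j g| \lesssim 2^{-i}$.
The polynomial $P_i = \mathsf{I}_1 \cdots \mathsf{I}_p g$ therefore satisfies
\[
g - P_i = \sum_{j=1}^{p} \mathsf{I}_1 \cdots \mathsf{I}_{j-1}(g - \mathsf{I}_j g) = O(2^{-i}) \quad \text{on } Q_i.
\]
With $P_{-1} = 0$, we get $|P_i - P_{i-1}| \lesssim 2^{-i}$ on $Q_i$ for $0 \le i \le J$.

Rescale $Q_i$ to the unit cube and use the equivalence of norms on polynomials of bounded degree.
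This shows that the coefficient of $(\bu - \bu_0)^{\bk}$ in $P_i - P_{i-1}$ is $O(2^{i(\kappa-1)})$, where $\kappa = \sum_j k_j/\alpha_j$.
Summing over $i$, the coefficient in $P_J$ is
\[
O(1) \ \text{ if } \kappa < 1, \qquad O(s^2) \ \text{ if } \kappa = 1, \qquad O(2^{J(\kappa-1)}) \ \text{ if } \kappa > 1.
\]
The terms with $\kappa > 1$ are $O(2^{-J})$ on $Q$, and we discard them.
The others have $|\bk|_1 \le \kappa\alpha_{\max} \le \alpha_{\max}$, hence $|\bk|_1 \le m$.
Since every monomial of $P_J$ has $k_j < \alpha_j$, the case $\kappa = 1$ forces $|\bk|_1 \ge 2$.
Thus each remaining coefficient is $O(s^{|\bk|_1})$, as required.
\end{proof}

The next lemma is a local form of the classical observation that differentiating a ridge function in its slope produces monomials \citep{Leshno1993, Mhaskar1996}.

\begin{lemma}
\label{lem:ridge}
Under (B4), there are fixed pairs $(\bw_d, t_d) \in \R^p \times \calI$, $1 \le d \le D_0$, with the following property.
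For every polynomial $P$ of degree at most $m$ with coefficients $O(1)$, there are $\beta_d = O(1)$ such that, in a fixed neighborhood of $\bv = 0$,
\[
P(\bv) = \sum_{d=1}^{D_0} \beta_d\, \varphi(\bw_d^\top \bv + t_d) + O(|\bv|^{m+1}).
\]
\end{lemma}

\begin{proof}
For $t \in \calI$, the order-$m$ Taylor polynomial of $\bv \mapsto \varphi(\bw^\top \bv + t)$ at zero is
\[
\sum_{|\bk|_1 \le m} \varphi^{(|\bk|_1)}(t)\, \frac{\bw^{\bk}\bv^{\bk}}{\bk!}.
\]
Suppose that a linear functional $\mathsf{L}$ annihilates all of these polynomials.
Comparing coefficients of $\bw^{\bk}$ gives $\varphi^{(|\bk|_1)}(t)\, \mathsf{L}(\bv^{\bk}) = 0$ for all $t \in \calI$.
None of $\varphi, \varphi', \ldots, \varphi^{(m)}$ vanishes identically on $\calI$, so $\mathsf{L} = 0$.
Hence these Taylor polynomials span the $D_0$-dimensional space of polynomials of degree at most $m$.
Fix a basis among them, expand $P$ in it, and apply Taylor's theorem.
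\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Refine the tree in (B2) by the trees in (B3).
The result has depth $O(\log n)$ and at most $R2^L \lesssim k_n$ leaves.
It has at least two, because $\epsilon_n/\lambda \to 0$.
Use it for all $T$ trees, so that $TD \ge D_0$ ridge functions are available on each cell.

Fix $r$, write $\alpha_j = \alpha_{rj}$, and put $B = \max(1, \|f_0\|_\infty) \le \lambda$.
Lengthen each side of $\Omega_r$ by $c_n$ to obtain a box $\prod_j [a_j, a_j + \delta_j]$.
Let $\tau$ map this box onto $\Psi_r$ by an increasing affine map in each coordinate.
Since $\tau$ moves each coordinate by at most $2c_n$, (B2) gives $|f_0 - f_0 \circ \tau| \lesssim \epsilon_n$ on $\Omega_r$.
Now set
\[
u_j = \left(\frac{\lambda}{B}\right)^{1/\alpha_j} \frac{x_j - a_j}{\delta_j},
\qquad
g(\bu) = \frac{f_0(\tau(\bx))}{B}.
\]
A segment of length $h$ in the variable $u_j$ corresponds to one of length at most $h(B/\lambda)^{1/\alpha_j}$ in $\Psi_r$.
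So $g$ satisfies the hypotheses of Lemma~\ref{lem:poly} on $U = \prod_j [0, (\lambda/B)^{1/\alpha_j}]$.
By (B3), each cell of $\Omega_r$ becomes a box with sides at most $2^{-J/\alpha_j}$, for an integer $J$ with $2^{-J} \asymp \epsilon_n/B$.
Note that $J \to \infty$ and $J \lesssim \log n$.

Pick a point $\bx_0$ of the cell, with image $\bu_0$, and apply Lemmas~\ref{lem:poly} and~\ref{lem:ridge} with $\bv = s(\bu - \bu_0)$.
Because $m + 1 > \alpha_{\max}$, we have $|\bv|^{m+1} \lesssim (s2^{-J/\alpha_{\max}})^{m+1} \lesssim 2^{-J}$ on the cell.
Therefore
\[
f_0(\bx) = \sum_{d=1}^{D_0} B\beta_d\, \varphi\big(s\bw_d^\top(\bu - \bu_0) + t_d\big) + O(\epsilon_n)
\]
there.
These terms define $f^\star$, with all unused weights set to zero.

The outer weights are $O(B) = O(\sqrt{\log n})$.
The slopes and offsets are
\[
\omega_{dj} = s\, w_{dj} (\lambda/B)^{1/\alpha_j}/\delta_j = O(n^C), \qquad b_d = t_d - \bomega_d^\top \bx_0.
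\]
If $\varphi = \cos$, reduce $b_d$ modulo $2\pi$.
Otherwise (B5) bounds both $\lambda$ and $1/\delta_j$, since $\delta_j$ is at least half the $j$-th side of $\Psi_r$.
Then $b_d = O(s) = O(\sqrt{\log n})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use four elementary facts about the model.
Bounds like the first two appear in \citet{RockovaSaha2019}.
\begin{itemize}
\item[(F1)] An admissible tree with $K \ge 2$ leaves and depth $O(\log n)$ has probability at least $n^{-CK}$.
Indeed, each split contributes a factor of at least $n^{-C}$ and each leaf a factor of at least $1 - \gamma$.

\item[(F2)] For large $k$, a tree has exactly $k$ splits with probability at most $e^{-ck\log k}$.
Indeed, there are at most $4^k$ shapes, and in each of them at least $k/2$ splits have depth at least $\lfloor \log_2(k/2) \rfloor$.

\item[(F3)] Given the trees, the density of the outer weights lies between $\prod ce^{-C\beta_{\ell,d}^2}$ and $\prod Ce^{-c\beta_{\ell,d}^2}$.
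Integrating out $\rho_\ell$ gives the slopes $\bomega_\ell \in \R^{Dp}$ of a leaf a Student density, which is of order $(1 + |\bomega_\ell|)^{-Dp-\nu}$.

\item[(F4)] If the weights of a leaf are at most $q \ge 1$ in absolute value, moving each by at most $\eta \le 1$ changes the leaf's output by $O(q\eta)$.
This holds because $\varphi$ is Lipschitz.
\end{itemize}

\begin{lemma}[Prior mass]
\label{lem:mass}
$\Pi(\|f - f^\star\|_\infty \le 1/n) \ge e^{-Cn\epsilon_n^2}$.
\end{lemma}

\begin{proof}
By (F1), the trees of $f^\star$ have probability at least $n^{-Ck_n}$.
By (F4), it then suffices that each of the $O(k_n)$ weights falls within $n^{-C}$ of its value in $f^\star$.
By (F3) and the bounds in Lemma~\ref{lem:approx}, the prior density on this cube is at least $n^{-Ck_n}$, where cosine offsets are read modulo $2\pi$.
Its volume is also at least $n^{-Ck_n}$, and $k_n \log n = n\epsilon_n^2$.
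\end{proof}

The slopes have polynomial tails, so truncating them at a power of $n$ would discard too much prior mass.
We instead count ensembles by the length of their descriptions, as in \citet{BarronCover1991}.

\begin{lemma}[A finite net]
\label{lem:net}
For every constant $A$, there is a set $\calG$ of at most $e^{Cn\epsilon_n^2}$ functions such that
\[
\Pi\Big(\min_{g \in \calG} \|f - g\|_\infty > 1/n\Big) \le e^{-An\epsilon_n^2}.
\]
\end{lemma}

\begin{proof}
Let $\bm{\theta}_\ell$ collect the $D(p+2)$ weights of leaf $\ell$.
Put $q_\ell = n + \lceil \|\bm{\theta}_\ell\|_\infty \rceil$ and $H = \sum_\ell \log q_\ell$, summing over the leaves of all trees.
Round each weight of leaf $\ell$ to a multiple of $q_\ell^{-3}$.
By (F4), this changes $f$ by $O(n^{-2})$.

To describe the rounded ensemble, list its nodes in depth-first order.
A split takes $O(\log n)$ symbols from a fixed alphabet.
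A leaf takes $O(\log q_\ell)$ symbols, to record $q_\ell$ and $D(p+2)$ integers of size at most $q_\ell^4$.
As $q_\ell \ge n$, the whole description has length $O(H)$.
So for any constant $A'$, the ensembles with $H \le A'n\epsilon_n^2$ round to at most $e^{CA'n\epsilon_n^2}$ functions.
Let $\calG$ consist of these.

It remains to bound the tail of $H$.
Fix $0 < \xi < \nu$.
Given trees with $K$ leaves in all, (F3) shows that the mean of $e^{\xi H}$ is at most $(Cn^\xi)^K \le n^{2\xi K}$.
Since $k_n \ge n^c$, we may take $\xi$ so small that the bound in (F2) is at most $n^{-3\xi k}$ for all $k > k_n$.
The trees are independent, so
\[
\int e^{\xi H}\, d\Pi \le \Big[ n^{2\xi} \Big( n^{2\xi k_n} + \sum_{k > k_n} n^{-\xi k} \Big) \Big]^T \le e^{Cn\epsilon_n^2}.
\]
Markov's inequality gives $\Pi(H > A'n\epsilon_n^2) \le e^{-An\epsilon_n^2}$ once $A'$ is large enough.
\end{proof}

Let $\Lambda(f,\sigma^2)$ be the likelihood ratio against $(f_0, \sigma_0^2)$.
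Since $\E_0 \Lambda = 1$, Fubini's theorem gives the standard bound \citep[see][]{Barron1999}
\begin{equation}
\label{eq:fubini}
\E_0\, \Pi(F \mid \by) \le \P_0\Big( \int \Lambda\, d\Pi < e^{-a} \Big) + e^{a}\, \Pi(F)
\end{equation}
for every non-random set $F$ and every $a > 0$.
Like \citet{ShenWasserman2001}, we control $\Lambda$ directly instead of constructing tests.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S_f = n^{-1}\sum_i (y_i - f(\bx_i))^2$, $S_0 = S_{f_0}$ and $\Delta(v) = v - 1 - \log v$.
The function $\Delta$ is nonnegative, is of order $(v-1)^2$ near $1$, and is bounded away from zero elsewhere.
Direct calculation gives
\begin{align}
S_f - S_0 &= \|f - f_0\|_n^2 - 2\langle e, f - f_0 \rangle_n, \label{eq:rss} \\
-\frac{2}{n}\log \Lambda(f,\sigma^2) &= \log\frac{S_f}{S_0} + \Delta\Big(\frac{S_f}{\sigma^2}\Big) - \Delta\Big(\frac{S_0}{\sigma_0^2}\Big) \qquad (S_f > 0). \label{eq:lr}
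\end{align}

\textbf{(1) The denominator.}
Since $n\epsilon_n^2 \to \infty$, Chebyshev's inequality shows that, with probability tending to one,
\[
|S_0 - \sigma_0^2| \le \epsilon_n \quad \text{and} \quad |\langle e, f^\star - f_0 \rangle_n| \le \epsilon_n^2.
\]
We work on this event.
If $\|f - f^\star\|_\infty \le 1/n$ and $|\sigma^2 - \sigma_0^2| \le 1/n$, then \eqref{eq:rss} gives $|S_f - S_0| \lesssim \epsilon_n^2$, and every term on the right of \eqref{eq:lr} is $O(\epsilon_n^2)$.
This range of $\sigma^2$ has prior mass at least $c/n$.
So Lemma~\ref{lem:mass} gives $\int \Lambda\, d\Pi \ge e^{-An\epsilon_n^2}$ for some constant $A$.

\textbf{(2) Two negligible sets.}
Take $\calG$ from Lemma~\ref{lem:net} with $A + 1$ in place of $A$.
By \eqref{eq:fubini}, the functions farther than $1/n$ from $\calG$ have vanishing expected posterior mass.
By Step 1, the set where $\Lambda < e^{-(A+1)n\epsilon_n^2}$ has posterior mass at most $e^{-n\epsilon_n^2}$.

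\textbf{(3) All other pairs are close to the truth.}
The Gaussian tail bound and a union bound show that, with probability tending to one,
\[
|\langle e, g - f_0 \rangle_n| \le C\epsilon_n \|g - f_0\|_n \quad \text{for all } g \in \calG.
\]
Let $(f,\sigma^2)$ lie outside both sets of Step 2.
Then $|\langle e, f - f_0 \rangle_n| \le C\epsilon_n\|f - f_0\|_n + C/n$, and \eqref{eq:rss} and \eqref{eq:lr} give
\[
S_f - S_0 \ge \tfrac12 \|f - f_0\|_n^2 - C\epsilon_n^2,
\qquad
\log\frac{S_f}{S_0} + \Delta\Big(\frac{S_f}{\sigma^2}\Big) \le C\epsilon_n^2.
\]
Since $\Delta \ge 0$, the second inequality yields $S_f - S_0 \le C\epsilon_n^2$.
The first then yields $\|f - f_0\|_n \lesssim \epsilon_n$ and $|S_f - S_0| \lesssim \epsilon_n^2$.
Returning to the second, we find $\Delta(S_f/\sigma^2) \lesssim \epsilon_n^2$.
Hence $\sigma^2 = S_f + O(\epsilon_n) = \sigma_0^2 + O(\epsilon_n)$.
\end{proof}

\begin{remark}
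\label{rem:offsets}
Assumption (B5) served only to keep normal offsets of order $\sqrt{\log n}$.
It can be dropped if the offsets have a Student prior, because Lemma~\ref{lem:mass} then tolerates offsets of order $n^C$ and Lemma~\ref{lem:net} needs only one finite positive moment.
It can also be dropped if $\alpha_{\max} \le 1$.
In that case $P$ is constant, and one ridge function with zero slope represents it.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:counter}}

We apply \eqref{eq:fubini} to a ball around the truth, following the approach to lower bounds in \citet{Castillo2008}.
As in the inconsistency example of \citet{Barron1999}, the denominator is large because a mixture of wrong parameters imitates the true distribution.

Here $D \asymp (n/\log n)^{1/7}$ and $n\epsilon_n^2 \asymp D\log n$.
Put
\[
N = N_n = n^{0.48}, \qquad K = n^{1/8}, \qquad t_n = \log\log\log n.
\]

\textbf{(1) The activation.}
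Let $n$ run through powers of $2^8$ so sparse that the intervals $[t_n - 1, e^n + 1]$ are disjoint and lie in $(0,\infty)$.
Choose smooth cutoffs $0 \le \chi_n \le 1$ supported in these intervals, equal to $1$ on $[t_n, e^n]$, and with $|\chi_n'| \le 2$.
Define
\[
\varphi(t) = \sum_n \chi_n(|t|)\, \frac{\cos(N_n t)}{N_n}.
\]
This function is smooth, bounded, non-constant and $3$-Lipschitz.
For each $n$ in the sequence, it equals $\cos(Nt)/N$ when $t_n \le |t| \le e^n$.

Consider a leaf with $n_\ell$ design points and precision $\rho$.
Let $\phi_d$ and $\psi_d$ be the vectors of values of $\varphi(\omega_d x_i + b_d)$ and $\cos(N(\omega_d x_i + b_d))$ at those points.
Let $\Phi_\ell$ have columns $\phi_1, \ldots, \phi_D$.
For fixed $b \in \R$, $\bv \in \R^{n_\ell}$ and $a \in \{1,2\}$, and for $\omega \sim \calN(0,\rho^{-1})$,
\begin{equation}
\label{eq:parseval}
\E\Big( \sum_i v_i \cos\big(aN(\omega x_i + b)\big) \Big)^2 \lesssim \eta\, |\bv|^2,
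\qquad \eta = 1 + \frac{n\sqrt{\rho}}{N}.
\end{equation}
Indeed, the sum is at most $|\sum_i v_i z^i|$ in absolute value, where $z$ is the point of the unit circle with argument $aN\omega/n$.
Modulo $2\pi$, this normal argument has density $O(\eta)$, so Parseval's identity gives \eqref{eq:parseval}.

\textbf{(2) The ball has little prior mass.}
By (F2) and the tails of the gamma distribution, outside an event of probability $e^{-cD}$ the tree has at most $D$ leaves and every $\rho_\ell$ lies in $[e^{-n}, D]$.
Condition on such a tree and such precisions.
Call a leaf \emph{large} if $n_\ell \ge n/(2D)$.
The large leaves contain at least half the design points, and in each of them $D\eta \lesssim n^{0.52}D^{3/2} = o(n_\ell)$.

In a large leaf, condition also on $b_d$ and on the slopes and offsets with indices below $d$.
Let $V$ be the span of $\phi_1, \ldots, \phi_{d-1}$.
Applying \eqref{eq:parseval} to an orthonormal basis of $V$ shows that the projection of $\psi_d$ on $V$ has mean squared length $O(D\eta) = o(n_\ell)$.
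Applying it with $a = 2$ and $v_i = 1$ shows that $|\psi_d|^2 - n_\ell/2$ has second moment $O(\eta n_\ell) = o(n_\ell^2)$.
Hence $\operatorname{dist}(\psi_d, V)^2 \ge n_\ell/4$ with probability $1 - o(1)$, uniformly in the conditioning.

We have $N\phi_d = \psi_d$ whenever $0 \le \omega_d \le e^n/2$ and $t_n \le b_d \le t_n + 1$.
The first event has probability $1/2 - o(1)$.
The second has probability at least $ce^{-(t_n+1)^2/2}$, which exceeds $4/\log n$ for large $n$.
So, given the earlier slopes and offsets, $r_{\ell,d} = \operatorname{dist}(N\phi_d, V)$ satisfies $r_{\ell,d}^2 \ge n_\ell/4$ with probability at least $1/\log n$.
The conditional mean of $(1 + r_{\ell,d}^2/n)^{-1/2}$ is therefore at most $1 - cn_\ell/(n\log n)$.

Integrating over the outer weights gives
\[
\E_{\beta}\, e^{-N^2\|f\|_n^2/2}
= \prod_\ell \det\Big( I + \frac{N^2}{n}\Phi_\ell^\top \Phi_\ell \Big)^{-1/2}
\le \prod_{\ell \text{ large}}\ \prod_{d=1}^{D} \Big( 1 + \frac{r_{\ell,d}^2}{n} \Big)^{-1/2}.
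\]
The inequality follows from Gram--Schmidt applied to the columns of $I$ stacked on $N\Phi_\ell/\sqrt{n}$.
Taking conditional means one factor at a time bounds the mean of the right side by $e^{-cD/\log n}$.
Since $N^2 n^{0.02}\epsilon_n^2 \asymp n^{-0.02}D\log n = o(D/\log n)$, Markov's inequality yields
\begin{equation}
\label{eq:smallball}
\Pi\big( \|f\|_n \le n^{0.01}\epsilon_n \big) \le e^{-cD/\log n}.
\end{equation}

\textbf{(3) The denominator is larger.}
Take the balanced tree with $K$ leaves of $n_\ell = n/K$ points each.
In any one leaf, $\rho_\ell \in [n^{-8}, 2n^{-8}]$ with probability at least $n^{-C}$.
Given this, with probability $1 - o(1)$ every $d$ has $n^2 \le |\omega_d| \le e^n/2$ and $|b_d| \le n/2$, so that $N\phi_d = \psi_d$.
Also $\eta = O(1)$, so \eqref{eq:parseval} gives
\[
\E \sum_{d \ne d'} (\psi_d^\top \psi_{d'})^2 \lesssim D^2 n_\ell = o(Dn_\ell^2).
\]
The terms with $d = d'$ sum to at most $Dn_\ell^2$.
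Thus the Frobenius norm satisfies $\|\Phi_\ell^\top \Phi_\ell\|_F^2 \le 2Dn_\ell^2/N^4$ with probability at least $n^{-C}$.

Let $\mathcal{E}$ be the prior event that this tree is drawn, that this bound holds in all its leaves, and that $1 \le \sigma^2 \le 1 + 1/n$.
By (F1) and independence, $\Pi(\mathcal{E}) \ge n^{-CK}$.
On $\mathcal{E}$, integrating out the outer weights gives $\by$ the law $\calN(0, I + G)$, where
\[
G = (\sigma^2 - 1)I + \bigoplus_\ell \Phi_\ell \Phi_\ell^\top \succeq 0,
\qquad
\|G\|_F^2 \lesssim \frac1n + \frac{Dn^{0.08}}{K} \lesssim K.
\]
If $G$ has eigenvalues $\mu_i$, then
\[
\mathrm{KL}\big( \calN(0,I) \,\|\, \calN(0, I + G) \big)
= \frac12 \sum_i \Big( \log(1 + \mu_i) - \frac{\mu_i}{1 + \mu_i} \Big)
\le \frac12 \sum_i \mu_i^2 \lesssim K.
\]
Let $p_0$ be the true density of $\by$, and let $p_{\mathcal{E}}$ be its marginal density under $\Pi(\cdot \mid \mathcal{E})$.
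Convexity gives $\mathrm{KL}(p_0 \,\|\, p_{\mathcal{E}}) \lesssim K$.
The negative part of $\log(p_0/p_{\mathcal{E}})$ has mean at most $\E_0(p_{\mathcal{E}}/p_0) = 1$, so its positive part has mean $O(K)$.
By Markov's inequality, with probability tending to one,
\[
\int \Lambda\, d\Pi \ge \Pi(\mathcal{E})\, \frac{p_{\mathcal{E}}(\by)}{p_0(\by)} \ge e^{-CK\log n}.
\]
Finally, $K\log n = o(D/\log n)$.
So \eqref{eq:fubini} and \eqref{eq:smallball} show that the expected posterior mass of $\{\|f\|_n \le n^{0.01}\epsilon_n\}$ tends to zero. \qed

\end{document}
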